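\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Exact Predictive Inference for Neural-Network Estimation\\ with Current-Status Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A current-status study records one binary response per subject and never observes an event time. We show that a future event time nevertheless has an exact, distribution-free predictive distribution at every sample size. If the new subject is added to the sample with a uniformly distributed fractional status, then the isotonic maximum likelihood estimator, evaluated at the new event time, is exactly uniform. We use this identity to calibrate a neural-network estimator of the conditional distribution function. Whatever the fitted network, the resulting prediction bounds have exactly their nominal coverage if the examination law is known, or if it is unknown but does not depend on the covariates. Otherwise the coverage error is bounded by a product of two estimation errors, with no sampling term. The conditional coverage converges at the rate of the network plus $n^{-1/3}$. Lower bounds show that neither the product nor the term $n^{-1/3}$ can be removed.
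\end{abstract}

\section{Introduction}

In many screening, epidemiological and reliability studies, a subject is inspected once and the investigator learns only whether an event has already happened \citep{sun2006}. Write $Y$ for the event time, $Z$ for the examination time and $X$ for the covariates. The data contain $Z$, $X$ and
\[
B=I(Y<Z).
\]
If $Y$ and $Z$ are conditionally independent given $X$, the regression of $B$ on $(Z,X)$ is the conditional distribution function
\[
g_0(z,x)=P(Y<z\mid X=x).
\]

\citet{wu2026} estimate $g_0$ by a neural-network sieve maximum likelihood estimator. They derive its rate under H\"older smoothness, as a basis for later inference. They also point out that their criterion is the one used in Collaborating Networks \citep{zhou2021}, a method built to attach uncertainty intervals to individual outcomes. This paper asks whether such intervals can be guaranteed under current-status observation.

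With complete data, conformal prediction gives a guarantee that requires no smoothness and no large sample. If $R$ of $n$ continuous observations lie below a new one and $V$ is an independent uniform variable, then $(R+V)/(n+1)$ is exactly uniform \citep{vovk2005,vovk2019}. With current-status data the rank $R$ is unobservable, and the nonparametric maximum likelihood estimator converges only at rate $n^{-1/3}$ \citep{groeneboom1992}.

Our main result is that an exact pivot still exists. Suppose first that there are no covariates. List the indicators in order of examination time. Insert the number $V$ at the place where the new event time $Y$ falls, and compute the isotonic regression of the enlarged list. \emph{The fitted value at the inserted position is exactly uniform on $(0,1)$.} This holds for every sample size, every set of examination times and every distribution of $Y$ (Theorem~\ref{thm:pivot}). There is no tuning parameter.

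The identity behind this pivot allows us to calibrate an arbitrary fitted network. Coverage is exact if either the examination law or the level curves of $g_0$ are correctly specified (Theorem~\ref{thm:dr}). If examination is independent of $(X,Y)$, exact coverage is possible with no knowledge of any distribution (Theorem~\ref{thm:unknown}). As in conformal prediction, these probabilities average over the calibration sample, the new subject and the auxiliary randomization. The conditional coverage converges at the rate of the network plus $n^{-1/3}$ (Theorem~\ref{thm:rate} and Corollary~\ref{cor:nn}), and every valid method must pay the second term (Theorem~\ref{thm:lower}).

Conformal methods for right-censored outcomes were developed by \citet{candes2023}, \citet{gui2024} and \citet{mao2026}, among others. They reweight subjects who were followed long enough to reveal whether a candidate bound covers them. Under current-status observation, the probability that this is revealed depends on the unobserved event time and typically vanishes at the bound. \citet{liu2025} obtain finite-sample validity for interval outcomes without assuming independent censoring, by covering the whole observed interval. Here that interval is a half-line, so a lower bound of this kind is trivial once $P(B=1)$ exceeds the miscoverage level. For interval-censored data, \citet{meixide2024} combine conformal prediction with resampling, and \citet{loots2026} build lower and upper predictive probabilities around the self-consistent estimator. To our knowledge, no informative exact predictive distribution was previously available for current-status data, even without covariates.

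Several ingredients are borrowed. Adding a test point to an isotonic regression is the Venn--Abers device of \citet{vovk2014}. Their guarantee concerns the binary label of a point that is exchangeable with the sample. Our inserted point sits at a latent event time, whose law is unrelated to that of the examination times, so a different argument is needed. The use of a fitted distribution function as a score follows \citet{chernozhukov2021}. Rejection sampling before calibration appears in \citet{park2022}, and doubly robust calibration in \citet{candes2023} and \citet{yang2024}.

Section~\ref{sec:method} defines the calibrated estimator. Section~\ref{sec:exact} proves exact coverage, and Section~\ref{sec:rate} gives the convergence rate and the lower bounds.

\section{Neural-Network Calibration under Current-Status Observation}
\label{sec:method}

The calibration sample consists of independent copies $O_i=(B_i,Z_i,X_i)$, $i=1,\ldots,n$, of $(B,Z,X)$. We assume throughout that $Y$ and $Z$ are real-valued and conditionally independent given $X$. Let $G(\cdot\mid x)$ be the conditional law of $Z$, and put $g_0(-\infty,x)=0$ and $g_0(+\infty,x)=1$. In coverage statements, $(X,Y)$ is a new subject, independent of the sample. Anything fitted on a separate training sample is treated as fixed, and all auxiliary randomizations are independent. Estimation error is measured by
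\[
d^2(g,g_0)=E\left[\{g(Z,X)-g_0(Z,X)\}^2\right].
\]

We begin with the isotonic step. For $b\in\{0,1\}^N$, $0\le r\le N$ and $v\in[0,1]$, define
\[
\theta_r(b,v)=\max_{0\le j\le r}\ \min_{r\le k\le N}\
\frac{b_{j+1}+\cdots+b_k+v}{k-j+1}.
\]
This is the isotonic regression of $(b_1,\ldots,b_r,v,b_{r+1},\ldots,b_N)$ at the inserted position. Equivalently, it is the current-status maximum likelihood estimate \citep{ayer1955} after adding one subject with fractional status $v$.

Let $f_1\le\cdots\le f_N$ be real functions of $x$, and put $f_0=-\infty$ and $f_{N+1}=+\infty$. Let $V$ be uniform on $(0,1)$. The \emph{predictive distribution function} is
\begin{equation}\label{eq:pred}
\widetilde g(y,x)=\theta_{R(y,x)}(b,V),
\qquad
R(y,x)=\#\{1\le k\le N:f_k(x)\le y\}.
\end{equation}
For $0<\alpha<1$, the corresponding \emph{prediction bound} is
\begin{equation}\label{eq:bound}
\widehat q_\alpha(x)=f_{K_\alpha}(x),
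\qquad
K_\alpha=\#\{0\le r\le N:\theta_r(b,V)\le\alpha\}.
\end{equation}

Set
\[
S_k=\sum_{i=1}^k(b_i-\alpha),
\qquad
D_r=\alpha+\min_{0\le j\le r}S_j-\min_{r\le k\le N}S_k .
\]
The inequality $\theta_r(b,v)\le\alpha$ says that for each $j\le r$ some $k\ge r$ satisfies $S_k-S_j+v-\alpha\le0$. It is therefore equivalent to $D_r\ge v$. Since $D_r$ is nonincreasing in $r$, the function $\widetilde g$ is nondecreasing in $y$, and
\begin{equation}\label{eq:switch}
K_\alpha>r\iff D_r\ge V,
\qquad\qquad
\widetilde g(y,x)\le\alpha\iff y<\widehat q_\alpha(x).
\end{equation}

We next obtain $b$ and the functions $f_k$ from a fitted model. Fix a range of levels $0\le\tau_0<\tau_1\le1$. A \emph{working model} is a function $H(z,x)$ that is nondecreasing and right-continuous in $z$, with limits $\tau_0$ and $\tau_1$. The main example is a fitted network, made monotone and clipped to $[\tau_0,\tau_1]$; see Section~\ref{sec:rate}. Its quantile function is
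\[
f(u,x)=\inf\{z:H(z,x)\ge u\},\qquad \tau_0<u<\tau_1 .
\]
Let $\widehat G(\cdot\mid x)$ be a working examination law. Suppose that, for some $\kappa>0$ and some functions $0\le A\le1$ and $\rho\ge0$,
\begin{equation}\label{eq:accept}
\kappa H(dz,x)=A(z,x)\,\widehat G(dz\mid x),
\qquad
G(dz\mid x)=\rho(z,x)\,\widehat G(dz\mid x).
\end{equation}
The first relation involves only objects chosen by the analyst. The function $\rho$ is not used by the procedure, and equals one when $\widehat G=G$. The procedure has three steps.
\begin{enumerate}
\item Retain subject $i$ with probability $A(Z_i,X_i)$.
\item Give each retained subject a level $U_i$, uniform on $[H(Z_i-,X_i),H(Z_i,X_i)]$. If $H$ is continuous, this is just $U_i=H(Z_i,X_i)$.
\item Order the retained levels as $U_{(1)}\le\cdots\le U_{(N)}$. Let $b_k$ be the indicator attached to $U_{(k)}$, put $f_k=f(U_{(k)},\cdot)$, and apply \eqref{eq:pred} and \eqref{eq:bound}.
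\end{enumerate}
We write $\widehat u_\alpha=U_{(K_\alpha)}$, where $U_{(0)}=-\infty$ and $U_{(N+1)}=+\infty$. We also abbreviate
\[
\phi_u(x)=g_0\{f(u,x),x\},
\qquad
\rho_u(x)=\rho\{f(u,x),x\}.
\]

\section{Exact Coverage}
\label{sec:exact}

We first consider subjects examined along an ordered family of curves.

\begin{thm}\label{thm:pivot}
Let $(X_1,Y_1),\ldots,(X_N,Y_N),(X,Y)$ be independent with a common, arbitrary distribution. Let $f_1\le\cdots\le f_N$ be fixed functions, and let $b_k=I\{Y_k<f_k(X_k)\}$. Then $\widetilde g(Y,X)$ is uniform on $(0,1)$. Equivalently,
\[
P\{Y<\widehat q_\alpha(X)\}=\alpha
\quad\text{for every }0<\alpha<1 .
\]
\end{thm}

In particular, $[\widehat q_{\alpha/2}(X),\widehat q_{1-\alpha/2}(X))$ covers $Y$ with probability exactly $1-\alpha$. The statement in the Introduction follows by conditioning on the examination times and taking $f_k=Z_{(k)}$, with ties ordered without reference to the indicators. Another case is $f_k=f(u_k,\cdot)$, where examinations are scheduled by a quantile network as in Collaborating Networks. Since $\theta_r(b,v)$ is nondecreasing in $v$, using $V=1$ for a lower bound and $V=0$ for an upper bound gives conservative bounds without randomization.

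The proof rests on the following property of binary sequences. It says that $K_\alpha$ selects a one with probability exactly $\alpha$, although no entry can affect its own chance of selection. The latter property is called impartiality in social choice \citep{declippel2008}.

\begin{lem}\label{lem:select}
For $b\in\{0,1\}^N$ and $0\le k\le N+1$, let $\pi_k(b)=P(K_\alpha=k\mid b)$. Put $b_0=0$ and $b_{N+1}=1$.
\begin{enumerate}
\item[(i)] For $1\le k\le N$, $\pi_k(b)$ does not depend on $b_k$.
\item[(ii)] For every $b$, $\sum_{k=0}^{N+1}\pi_k(b)\,b_k=\alpha$.
\item[(iii)] Let $b_1,\ldots,b_N$ be independent Bernoulli variables with arbitrary means $p_1,\ldots,p_N$, and put $p_0=0$ and $p_{N+1}=1$. Then $E(p_{K_\alpha})=\alpha$.
\end{enumerate}
\end{lem}

{\em Proof.}
Let $\Delta_r=P(K_\alpha>r\mid b)$. Then $\pi_k=\Delta_{k-1}-\Delta_k$, with $\Delta_{-1}=1$ and $\Delta_{N+1}=0$. By \eqref{eq:switch},
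\[
\Delta_r=\min(D_r,1)-\min(D_r,0),\qquad 0\le r\le N .
\]
For a finite binary sequence $w$, let $\Phi(w)$ be the smallest of the sums $\sum_{i\le k}(w_i-\alpha)$, the empty sum included. Let $b^{r,c}$ be the sequence $b$ with $c\in\{0,1\}$ inserted after its first $r$ entries. Then
\[
\Phi(b^{r,c})
=\min\Big\{\min_{j\le r}S_j,\ \min_{k\ge r}S_k+c-\alpha\Big\}
=\min_{k\ge r}S_k-\alpha+\min(D_r,c).
\]
Hence
\begin{equation}\label{eq:potential}
\Delta_r=\Phi(b^{r,1})-\Phi(b^{r,0}),\qquad 0\le r\le N .
\end{equation}

To prove (i), let $[c,c']$ be the value of $\Phi$ when the entry $b_k$ is replaced by the two entries $c,c'$. By \eqref{eq:potential},
\[
\pi_k=[1,b_k]-[0,b_k]-[b_k,1]+[b_k,0].
\]
This equals $[1,0]-[0,1]$ both when $b_k=0$ and when $b_k=1$.

To prove (ii), sum by parts and use \eqref{eq:potential}:
\[
\sum_{k=0}^{N+1}\pi_kb_k
=\sum_{r=0}^N\Delta_r(b_{r+1}-b_r)
=\sum_{r=0}^N\left\{\Phi(b^{r,b_{r+1}})-\Phi(b^{r,b_r})\right\}.
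\]
For $r<N$, the sequences $b^{r,b_{r+1}}$ and $b^{r+1,b_{r+1}}$ coincide, because each duplicates the entry $b_{r+1}$. The sum therefore telescopes to $\Phi(b^{N,1})-\Phi(b^{0,0})$. Appending a one does not change the minimum, so $\Phi(b^{N,1})=\Phi(b)$. Since $\Phi(b)\le0$,
\[
\Phi(b^{0,0})=\min\{0,\Phi(b)-\alpha\}=\Phi(b)-\alpha .
\]
This proves (ii).

Finally, (i) and independence give $E(\pi_kb_k)=p_kE(\pi_k)$ for $1\le k\le N$. The same equality is trivial for $k=0$ and $k=N+1$. Summing over $k$ and using (ii) gives (iii).
\eop

{\em Proof of Theorem~\ref{thm:pivot}.}
The $b_k$ are independent Bernoulli variables with means $p_k=P\{Y<f_k(X)\}$. Given $b$ and $V$, the event $Y<\widehat q_\alpha(X)$ has probability $p_{K_\alpha}$. Apply Lemma~\ref{lem:select}(iii) and \eqref{eq:switch}.
\eop

Lemma~\ref{lem:select} does not require the $p_k$ to be monotone. This lets us treat observational examination times even when their law is misspecified.

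\begin{thm}\label{thm:dr}
Assume \eqref{eq:accept}. For every $n$ and every $0<\alpha<1$, the procedure of Section~\ref{sec:method} satisfies
\begin{equation}\label{eq:dr}
P\{Y<\widehat q_\alpha(X)\}-\alpha=E\{\delta(\widehat u_\alpha)\},
\qquad
\delta(u)=-\frac{\operatorname{Cov}\{\rho_u(X),\phi_u(X)\}}{E\rho_u(X)},
\end{equation}
where $\delta(\pm\infty)=0$. In particular, $\widetilde g(Y,X)$ is exactly uniform if either of the following holds:
\begin{enumerate}
\item[(a)] $\widehat G=G$;
\item[(b)] for almost every $u$, the variable $g_0\{f(u,X),X\}$ is almost surely constant.
\end{enumerate}
\end{thm}

{\em Proof.}
Fix $x$. If $z$ is drawn from the measure $H(dz,x)$, the level $U$ of Step 2 follows Lebesgue measure on $(\tau_0,\tau_1)$, and $z=f(U,x)$ almost everywhere. This is the randomized probability integral transform. By \eqref{eq:accept},
\begin{equation}\label{eq:retained}
P(i\text{ is retained},\ U_i\in du,\ X_i\in dx)=\kappa\,\rho_u(x)\,du\,P_X(dx).
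\end{equation}
A retained subject with $U_i=u$ and $X_i=x$ was examined at $f(u,x)$, and so has $B_i=1$ with probability $\phi_u(x)$.

Condition on the set of retained subjects and on their levels. By \eqref{eq:retained}, the $b_k$ are then independent Bernoulli variables with means $\widetilde F(U_{(k)})$, where
\begin{equation}\label{eq:Ftilde}
\widetilde F(u)=\frac{E\{\rho_u(X)\phi_u(X)\}}{E\rho_u(X)} .
\end{equation}
The denominator is almost surely positive and finite at every retained level. With $\widetilde F(-\infty)=0$ and $\widetilde F(+\infty)=1$, Lemma~\ref{lem:select}(iii) gives $E\widetilde F(\widehat u_\alpha)=\alpha$.

On the other hand, $P\{Y<\widehat q_\alpha(X)\}=EF(\widehat u_\alpha)$, where $F(u)=E\phi_u(X)$ has the same values at $\pm\infty$. Since $F-\widetilde F=\delta$, this proves \eqref{eq:dr}. The covariance vanishes under (a) or (b), and uniformity then follows from \eqref{eq:switch}.
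\eop

Now suppose that $Z$ is independent of $(X,Y)$ and that its distribution function $G$ is unknown. Substituting an estimate of $G$ would leave an error in \eqref{eq:dr}. We avoid this by constructing artificial examination times whose law is known.

Let $n=m(\ell+2)$ with $m,\ell\ge2$. Sort the subjects by examination time, breaking ties at random, and cut the list into $m$ consecutive blocks of size $\ell+2$. In block $j$, discard the last subject. Choose one of the others at random and record its examination time as $\zeta_j$. Place the remaining $\ell$ subjects, in random order, in queue $j$.

Let $T_1,\ldots,T_{n'}$ be independent and uniform on $(0,1)$, where $n'=\lfloor m\ell/2\rfloor$. Request $i$ takes the next subject from queue $\lceil mT_i\rceil$. Apply the procedure of Section~\ref{sec:method} to the subjects so obtained, with $T_i$ as examination time, with $\widehat G$ uniform, and with any working model on this scale that satisfies \eqref{eq:accept}. If it returns $\widehat t_\alpha(x)$, set
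\[
\widehat q_\alpha(x)=\zeta_{\lceil m\widehat t_\alpha(x)\rceil},
\]
leaving infinite values unchanged.

Two rules handle the exhaustion of a queue. Let $L_j$ be the number of requests to queue $j$. Call a request \emph{free} if every queue receives at most $\ell-1$ of the other requests.
\begin{itemize}
\item If $\max_jL_j>\ell$, report $+\infty$ when $V\le\alpha$ and $-\infty$ otherwise.
\item If $\max_jL_j\le\ell$, $1\le K_\alpha\le N$, and the request in position $K_\alpha$ is not free, report $+\infty$ when $b_{K_\alpha}=1$ and $-\infty$ otherwise.
\end{itemize}

\begin{thm}\label{thm:unknown}
If $Z$ is independent of $(X,Y)$, this procedure satisfies
\[
P\{Y<\widehat q_\alpha(X)\}=\alpha
\]
for every $0<\alpha<1$, every law of $(X,Y)$ and every law of $Z$. With probability at least $1-m\exp(-\ell/6)$, neither exhaustion rule is used at any level $\alpha$.
\end{thm}

{\em Proof.}
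Write $Z_i=G^{-1}(\xi_i)$, where the $\xi_i$ are independent uniform variables, independent of the pairs $(X_i,Y_i)$. Sorting by $\xi_i$ breaks ties at random. Let $\xi_j^*$ be the largest $\xi_i$ in block $j$, put $\xi_0^*=0$, and condition on these values. The other $\ell+1$ subjects of block $j$, taken in random order, are independent and identically distributed. For each of them, $\xi$ is uniform on $(\xi_{j-1}^*,\xi_j^*)$ and independent of the covariates and the event time. Different blocks are independent.

Extend every queue indefinitely by fictitious subjects with the same law. The $n'$ requests then produce an \emph{ideal sample} of independent and identically distributed triples. Its examination times are uniform and independent of the covariates, and its success probability is
\begin{equation}\label{eq:gbar}
\bar g(t,x)=\frac1{\xi_j^*-\xi_{j-1}^*}\int_{\xi_{j-1}^*}^{\xi_j^*}g_0\{G^{-1}(s),x\}\,ds,
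\qquad j=\lceil mt\rceil .
\end{equation}
The ideal sample equals the actual one when $\max_jL_j\le\ell$. It is independent of $\zeta_1,\ldots,\zeta_m$, and
\[
P(Y<\zeta_{\lceil mt\rceil}\mid X=x)=\bar g(t,x).
\]

Carry out Steps 1--3 on the ideal sample. Put $p_k=\int\bar g\{f(U_{(k)},x),x\}\,P_X(dx)$, and let $\lambda_k$ indicate that the request in position $k$ is free. Given the ideal sample, the retained set and the levels, the probability of $Y<\widehat q_\alpha(X)$ is
\begin{equation}\label{eq:free}
\sum_{k=0}^{N+1}\pi_kb_k+\sum_{k=1}^N\pi_k\lambda_k(p_k-b_k).
\end{equation}
For $\max_jL_j\le\ell$ this is immediate from the construction. For $\max_jL_j>\ell$ no request is free, so \eqref{eq:free} equals $\alpha$ by Lemma~\ref{lem:select}(ii), in agreement with the first rule.

The first sum in \eqref{eq:free} always equals $\alpha$. For the $k$th term of the second sum, condition on the retained set, on all retained levels, and on the triples of all requests other than the one in position $k$. This fixes $p_k$ and $\lambda_k$. By Lemma~\ref{lem:select}(i), it also fixes $\pi_k$. By \eqref{eq:retained} with $\rho=1$, the conditional mean of $b_k$ is $p_k$. Hence the second sum has mean zero.

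Neither rule is used if $\max_jL_j<\ell$. Each $L_j$ is binomial with mean at most $\ell/2$, so Chernoff's bound gives $P(L_j\ge\ell)\le\exp(-\ell/6)$.
\eop

These results also apply to interval-censored data with several visits, provided that the visit schedule is recorded and is conditionally independent of $Y$ given $X$. Selecting one visit per subject, without looking at the outcomes, produces a current-status sample.

\section{Convergence Rate}
\label{sec:rate}

Exact coverage alone does not make a bound informative, since it is also achieved by reporting $+\infty$ with probability $\alpha$ and $-\infty$ otherwise. We therefore study
\[
c_\alpha=g_0\{\widehat q_\alpha(X),X\}.
\]
This is the probability of $Y<\widehat q_\alpha(X)$ given the sample, the randomization and the covariates of the new subject. Let $\bar c_\alpha$ be $c_\alpha$ clipped to $[\tau_0,\tau_1]$. The error of the working model is measured by
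\[
e_u^2=E\left[\{\phi_u(X)-u\}^2\right],
\qquad
\varepsilon^2=\int_{\tau_0}^{\tau_1}e_u^2\,du .
\]
For $\eta>0$, put $\mathcal I=[\tau_0+\eta,\tau_1-\eta]$. Clipping can only occur when $|\bar c_\alpha-\alpha|\ge\eta$, so
\begin{equation}\label{eq:clip}
|c_\alpha-\alpha|\le|\bar c_\alpha-\alpha|/\eta,
\qquad \alpha\in\mathcal I .
\end{equation}

\begin{thm}\label{thm:rate}
Assume \eqref{eq:accept} with $1/\Gamma\le\rho\le\Gamma$. Then the procedure of Section~\ref{sec:method} satisfies
\[
\int_{\tau_0}^{\tau_1}E(\bar c_\alpha-\alpha)^2\,d\alpha
\le64\,\Gamma^2\varepsilon^2+80\left(\frac{\Gamma}{\kappa n}\right)^{2/3}.
\]
If $\alpha\in\mathcal I$ and $\Gamma^2\varepsilon^2\le(\eta/4)^3$, then $\widehat q_\alpha$ is infinite with probability at most $2\exp\{1-\kappa n\eta^3/(64\Gamma)\}$.
\end{thm}

{\em Proof.}
We first prove a tail bound. Let $0<t\le1/4$, and let $u_0\in(\tau_0,\tau_1)$ satisfy $\Gamma e_{u_0}\le t$. We claim that
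\begin{equation}\label{eq:tail}
\begin{aligned}
P(\widehat u_\alpha>u_0+t)&\le\exp(1-\kappa nt^3/\Gamma)
&&\text{if }\ \alpha+2t\le u_0\le\tau_1-t,\\
P(\widehat u_\alpha\le u_0-t)&\le\exp(1-\kappa nt^3/\Gamma)
&&\text{if }\ \tau_0+t\le u_0\le\alpha-2t .
\end{aligned}
\end{equation}

Consider the first case. The weight $\rho_u(X)/E\rho_u(X)$ has mean one and is at most $\Gamma^2$, so its second moment is at most $\Gamma^2$. Since $\phi_u$ is nondecreasing in $u$, \eqref{eq:Ftilde} and the Cauchy--Schwarz inequality give
\[
\widetilde F(u)\ge u_0-\Gamma e_{u_0}\ge\alpha+t,
\qquad u\ge u_0 .
\]
Let $r_1$ and $r_2$ be the numbers of retained levels not exceeding $u_0$ and $u_0+t$, respectively. If $\widehat u_\alpha>u_0+t$, then $K_\alpha>r_2$, and so $D_{r_2}\ge0$ by \eqref{eq:switch}. It follows that $S_k-S_{r_1}\le1$ for some $k\ge r_2$.

Condition on the retained set and the levels. For $k>r_1$, Hoeffding's lemma gives
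\[
E\exp\{-4t(b_k-\alpha)\}\le\exp(-4t^2+2t^2)=\exp(-2t^2).
\]
Thus $\exp\{-4t(S_k-S_{r_1})\}$, $k\ge r_2$, is a nonnegative supermartingale with initial mean at most $\exp\{-2t^2(r_2-r_1)\}$. By the maximal inequality and $4t\le1$, the conditional probability of $\widehat u_\alpha>u_0+t$ is at most $\exp\{1-2t^2(r_2-r_1)\}$. By \eqref{eq:retained}, $r_2-r_1$ is binomial with $n$ trials and success probability at least $\kappa t/\Gamma$. Taking expectations and using $1-\exp(-2t^2)\ge t^2$ proves the first line of \eqref{eq:tail}.

In the second case, $\widetilde F(u)\le\alpha-t$ for $u\le u_0$. Let $r_2$ now count the levels not exceeding $u_0-t$. If $\widehat u_\alpha\le u_0-t$, then $D_{r_2}<1$, and so $\sum_{j<i\le r_1}(\alpha-b_i)\le1$ for some $j\le r_2$. The same supermartingale argument, read from right to left, proves the second line.

Now let $\alpha\in(\tau_0,\tau_1)$ and suppose that $\bar c_\alpha>\alpha+4t$. Then $\alpha+4t<\tau_1$, so $t<1/4$. If $\widehat u_\alpha\le\alpha+3t$, then $c_\alpha\le\phi_{\alpha+3t}(X)$. Applying \eqref{eq:tail} with $u_0=\alpha+2t$, we find for $\alpha+4t<\tau_1$ that
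\[
P(\bar c_\alpha>\alpha+4t)
\le P\{\phi_{\alpha+3t}(X)>\alpha+4t\}
+I(\Gamma e_{\alpha+2t}>t)
+\exp(1-\kappa nt^3/\Gamma).
\]
The lower tail is bounded in the same way, with $u_0=\alpha-2t$. Integrating over $\alpha$ gives, for every $t>0$,
\[
\int_{\tau_0}^{\tau_1}P(|\bar c_\alpha-\alpha|>4t)\,d\alpha
\le2\int_{\tau_0}^{\tau_1}\Big[P\{|\phi_u(X)-u|>t\}+I(\Gamma e_u>t)\Big]du
+2\exp(1-\kappa nt^3/\Gamma).
\]
Multiply by $32t$ and integrate over $t>0$. Since $\int_0^\infty t\exp(-t^3)\,dt<0.452$,
\[
\int_{\tau_0}^{\tau_1}E(\bar c_\alpha-\alpha)^2\,d\alpha
\le32(1+\Gamma^2)\varepsilon^2+80\left(\frac{\Gamma}{\kappa n}\right)^{2/3}.
\]
This proves the first assertion, because $\Gamma\ge1$.

For the second, take $t=\eta/4$. Since $\Gamma^2\varepsilon^2\le t^3$, each of the intervals $[\alpha+2t,\alpha+3t]$ and $[\alpha-3t,\alpha-2t]$ contains a point $u_0$ with $\Gamma e_{u_0}\le t$. Apply \eqref{eq:tail} at these two points.
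\eop

We now apply the theorem to an estimator $\widehat g_n$ computed from a training sample of size $n$. Assume, for a known constant $\Lambda\ge1$, that the following conditions hold.
\begin{enumerate}
\item[(C1)] The laws $G(\cdot\mid x)$ and $\widehat G(\cdot\mid x)$ are supported on $[0,1]$, with densities $p(\cdot,x)$ and $\widehat p(\cdot,x)$ taking values in $[1/\Lambda,\Lambda]$.
\item[(C2)] For every $x$, $g_0(\cdot,x)$ is $\Lambda$-Lipschitz on $[0,1]$, and $g_0(0,x)\le\tau_0<\tau_1\le g_0(1,x)$.
\end{enumerate}
The last inequalities say that the quantiles of interest lie in the examination window.

A fitted network need not be monotone. Let $\mathcal C$ be the closed convex subset of $L_2[0,1]$ consisting of the nondecreasing $\Lambda$-Lipschitz functions $\psi:[0,1]\to[0,1]$ with $\psi(0)\le\tau_0$ and $\psi(1)\ge\tau_1$. Let $g^\dagger(\cdot,x)$ be the projection of $\widehat g_n(\cdot,x)$ on $\mathcal C$. Take $H$ to be $g^\dagger$ clipped to $[\tau_0,\tau_1]$, and constant on either side of $[0,1]$. Then \eqref{eq:accept} holds with $\kappa=\Lambda^{-2}$.

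\begin{cor}\label{cor:nn}
Assume (C1) and (C2), and put $\gamma_n=d(\widehat g_n,g_0)+n^{-1/3}$. The following bounds hold given the training sample, with constants depending only on $\Lambda$ and $\eta$.
\begin{enumerate}
\item[(a)] The procedure of Section~\ref{sec:method} satisfies
\[
\int_{\mathcal I}E(c_\alpha-\alpha)^2\,d\alpha\lesssim\gamma_n^2 .
\]
\item[(b)] Suppose also that $p$ and $\widehat p$ are $\Lambda$-Lipschitz in $z$, and that $g_0(z',x)-g_0(z,x)\ge(z'-z)/\Lambda$ for $0\le z\le z'\le1$. Then
\[
\int_{\mathcal I}\big|P\{Y<\widehat q_\alpha(X)\}-\alpha\big|\,d\alpha
\lesssim\gamma_n\{\gamma_n+d(\widehat p,p)\}.
\]
\item[(c)] Suppose that $Z$ is independent of $(X,Y)$, and let $G_n$ be the empirical distribution function of the training examination times. Use the procedure of Theorem~\ref{thm:unknown} on $m^2$ subjects, with $m=\lfloor\sqrt n\rfloor\ge4$ and $\ell=m-2$. Construct the working model as above from $g^\dagger\{G_n^{-1}(t),x\}$, with Lipschitz constant $\Lambda^2$ and $\kappa=\Lambda^{-2}$. Then the bound in (a) holds with $\gamma_n+\|G_n-G\|_\infty$ in place of $\gamma_n$.
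\end{enumerate}
\end{cor}

{\em Proof.}
The function $H$ is $\Lambda$-Lipschitz in $z$, and $H=g^\dagger$ almost everywhere with respect to $H(dz,x)$. Since $g_0(\cdot,x)\in\mathcal C$, projection does not increase the distance to $g_0(\cdot,x)$. Hence
\begin{equation}\label{eq:eps}
\varepsilon^2
=E\int_0^1(g_0-H)^2(z,X)\,H(dz,X)
\le\Lambda\,E\int_0^1(g_0-g^\dagger)^2(z,X)\,dz
\le\Lambda^2d^2(\widehat g_n,g_0).
\end{equation}
Part (a) follows from \eqref{eq:clip} and Theorem~\ref{thm:rate} with $\Gamma=\Lambda^2$.

For (b), Theorem~\ref{thm:dr} and the Cauchy--Schwarz inequality give
\[
\big|P\{Y<\widehat q_\alpha(X)\}-\alpha\big|
\le\Lambda^2\{E(c_\alpha-\alpha)^2\}^{1/2}\,Q_\alpha^{1/2},
\qquad
Q_\alpha=E\Big([\rho\{\widehat q_\alpha(X),X\}-1]^2\,I(1\le K_\alpha\le N)\Big).
\]
Let $q_\alpha(x)\in[0,1]$ solve $g_0\{q_\alpha(x),x\}=\alpha$. When $\widehat q_\alpha$ is finite, it lies in $[0,1]$ and $|\widehat q_\alpha(X)-q_\alpha(X)|\le\Lambda|c_\alpha-\alpha|$. The ratio $\rho=p/\widehat p$ is Lipschitz in $z$, so
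\[
Q_\alpha\lesssim E[\rho\{q_\alpha(X),X\}-1]^2+E(c_\alpha-\alpha)^2 .
\]
Substituting $\alpha=g_0(z,X)$ in the integral of the first term, and using (a) for the second, we get $\int_{\mathcal I}Q_\alpha\,d\alpha\lesssim d^2(\widehat p,p)+\gamma_n^2$. The Cauchy--Schwarz inequality in $\alpha$ now gives (b).

For (c), put $g^*(t,x)=g_0\{G^{-1}(t),x\}$. This function satisfies (C2) with constant $\Lambda^2$. Since $\|G_n^{-1}-G^{-1}\|_\infty\le\Lambda\|G_n-G\|_\infty$, its distance from $g^\dagger\{G_n^{-1}(t),x\}$ in $L_2(dt\times P_X)$ is at most a constant times $d(\widehat g_n,g_0)+\|G_n-G\|_\infty$. In the notation of \eqref{eq:gbar}, let
\[
\nu=\frac1m+\max_j\Big|\xi_j^*-\frac jm\Big| .
\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $E\nu^2\lesssim1/n$. Both $\bar g(t,x)$ and $g_0(\zeta_{\lceil mt\rceil},x)$ are within $\Lambda^2\nu$ of $g^*(t,x)$.

The proof of Theorem~\ref{thm:rate} uses no property of the success probability other than monotonicity in time. Given the $\xi_j^*$, it therefore applies to the ideal sample, with $\bar g$ in place of $g_0$, with $\Gamma=1$, and with sample size $n'\asymp n$. As in \eqref{eq:eps},
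\[
\varepsilon\lesssim d(\widehat g_n,g_0)+\|G_n-G\|_\infty+\nu .
\]
Unless an exhaustion rule is used, $c_\alpha$ differs from its ideal counterpart by at most $2\Lambda^2\nu$. The exhaustion rules contribute at most $m\exp(-\ell/6)\lesssim1/n$ to the mean squared error. Taking expectations and using \eqref{eq:clip} proves (c).
\eop

Suppose that $(Z,X)\in[0,1]^d$, that $2\epsilon<g_0<1-2\epsilon$ on this cube for some $\epsilon>0$, and that $\log\{(g_0-\epsilon)/(1-\epsilon-g_0)\}$ is $\beta$-H\"older. By Theorem 1 of \citet{wu2026}, the ReLU sieve estimator with complexity parameter of order $(n/\log^4n)^{d/(2\beta+d)}$ has
\[
d(\widehat g_n,g_0)=O_p\left\{n^{-\beta/(2\beta+d)}(\log n)^{4\beta/(2\beta+d)}\right\}.
\]
Under (C1) and (C2), parts (a) and (c) show that calibration preserves this rate whenever $\beta\le d$. Part (b) gives their threshold $\beta>d/2$ a consequence for prediction. Under its conditions, if $\beta>d/2$ and $d(\widehat p,p)=o_p(n^{-1/4})$, the integrated coverage error is $o_p(n^{-1/2})$, although the examination law is unknown and depends on the covariates.

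The last theorem shows that both costs in these results are necessary. Part (a) holds at each fixed $g_0$ and assumes only one-sided validity. It thus covers conservative methods, and methods whose working model happens to be exactly right.

\begin{thm}\label{thm:lower}
Fix $0<\alpha<1$, and let $\widehat q_n$ be any possibly randomized prediction bound computed from $n$ current-status observations.
\begin{enumerate}
\item[(a)] Fix the law of $(Z,X)$ and a function $g_0$ with $P\{|g_0(Z,X)-\alpha|<h\}\le\Lambda h$ for all $h>0$. Let $n$ be large enough that
\[
h_n=\left\{\frac{\alpha(1-\alpha)}{4\Lambda n}\right\}^{1/3}\le\frac{\min(\alpha,1-\alpha)}2 .
\]
If $P_g\{Y<\widehat q_n(X)\}\le\alpha+\omega_n$ for every conditional distribution function $g$, then
\[
\left(E_{g_0}[g_0\{\widehat q_n(X),X\}-\alpha]^2\right)^{1/2}\ge\frac{h_n-\omega_n}4 .
\]
\item[(b)] Let $X$ be uniform on $(0,1)$ and let $0<s_1,s_2\le1/8$. Let $\mathcal P$ be the set of models with $Y,Z\in[0,1]$ whose conditional distribution function and examination density satisfy $|g(z,x)-z|\le s_1$ and $|p(z,x)-1|\le s_2$ on $[0,1]$. If $\widehat q_n(X)\to\alpha$ in probability when $g(z,x)=z$ and $p=1$, then
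\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}\big|P\{Y<\widehat q_n(X)\}-\alpha\big|
\ge\frac{\alpha(1-\alpha)}2\,s_1s_2 .
\]
\end{enumerate}
\end{thm}

For comparison with (b), take $H(z,x)=z$ on $[0,1]$ and $\widehat p=1$. Theorem~\ref{thm:dr} then bounds the coverage error over $\mathcal P$ by $s_1s_2/(1-s_2)$ for every $n$.

\medskip
{\em Proof.}
For (a) we use a change of measure in the manner of \citet{brown1996}. The map $v\mapsto v+(h_n-|v-\alpha|)_+$ is continuous and nondecreasing, and it fixes $0$ and $1$. Hence
\[
g_1=g_0+(h_n-|g_0-\alpha|)_+
\]
is a conditional distribution function. Where $g_1\ne g_0$, we have $g_0(1-g_0)\ge\alpha(1-\alpha)/4$. The $\chi^2$ divergence for one observation is therefore at most $4\Lambda h_n^3/\{\alpha(1-\alpha)\}=1/n$. So the likelihood ratio of the sample has second moment at most $(1+1/n)^n<4$ under $g_0$.

Put $\Xi=g_0\{\widehat q_n(X),X\}-\alpha$. Validity under $g_1$ and the Cauchy--Schwarz inequality give
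\[
\omega_n\ge E_{g_1}\{\Xi+(h_n-|\Xi|)_+\}
\ge h_n-2E_{g_1}|\Xi|
\ge h_n-4(E_{g_0}\Xi^2)^{1/2}.
\]
This proves (a).

For (b) we use a random-sign mixture of the kind introduced by \citet{robins1997}. We may clip $\widehat q_n$ to $[0,1]$, because all the models used below have continuous distributions on that interval. Put $\psi(z)=\cos\{2\pi(z-\alpha)\}$ and $\chi(z)=z(1-z)$. Divide $(0,1)$ into $J$ equal cells, and let $\sigma(x)$ take independent uniform values in $\{-1,1\}$ on these cells. Define
\[
p_\sigma(z,x)=1+s_2\sigma(x)\psi(z),
\qquad
g_\sigma(z,x)=z+s_1s_2\chi(z)\psi^2(z)-s_1\sigma(x)\chi(z)\psi(z).
\]
Since $\int_0^1\psi=0$, the function $p_\sigma$ is a conditional density. The derivatives of $\chi\psi$ and $\chi\psi^2$ are smaller than $3$ in absolute value, so $g_\sigma(\cdot,x)$ increases from $0$ to $1$. Each of these models belongs to $\mathcal P$.

Averaging over the sign gives
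\[
E_\sigma p_\sigma=1,
\qquad
E_\sigma(p_\sigma g_\sigma)=z,
\qquad
E_\sigma g_\sigma=z+s_1s_2\chi\psi^2 .
\]
Fix $n$ and let $J\to\infty$. With probability tending to one, the $n+1$ covariate values fall in distinct cells. Given such covariates, the signs are independent. The mixture law of the sample is then its law under $g=z$ and $p=1$, and the sign of the new subject is independent of the sample. Write $E_0$ for expectation under $g=z$ and $p=1$. The mixture probability of $Y<\widehat q_n(X)$ converges to
\[
E_0\widehat q_n(X)+s_1s_2\,E_0(\chi\psi^2)\{\widehat q_n(X)\}.
\]
The first term is the probability of the same event under $g=z$ and $p=1$. Consequently,
\[
2\sup_{P\in\mathcal P}\big|P\{Y<\widehat q_n(X)\}-\alpha\big|
\ge s_1s_2\,E_0(\chi\psi^2)\{\widehat q_n(X)\}.
\]
The right side tends to $s_1s_2\,\alpha(1-\alpha)$ as $n\to\infty$.
\eop

\end{document}
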